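# A short derivation of the singular value characterization of the generalized Wilkinson distance

Claude

*Autonomous unpublished manuscript*

**Abstract** Mengi expressed the two-norm distance from a square complex matrix to the matrices having an eigenvalue of algebraic multiplicity at least $r$ as a singular value optimization problem, and constructed a nearest matrix. His theorem assumes that the optimum is attained at a simple singular value whose left singular vector has linearly independent blocks. We give a short proof under the same assumptions, both for a prescribed and for a free eigenvalue. The lower bound comes from counting the entries of a triangular matrix. The upper bound comes from a single one-parameter family of triangular similarities. Neither Jordan structure nor differentiability of singular values is used.

**Mathematics Subject Classification** 15A18 · 15A60 · 65F35

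## 1 Introduction

Wilkinson's study of eigenvalue sensitivity [11] raised the question of how far a matrix $A\in\mathbb C^{n\times n}$ is from having a multiple eigenvalue. More generally, for $1\le r\le n$ one can ask for the distances

$$W_r(A,\lambda)=\inf\{\|\Delta A\| : \lambda \text{ is an eigenvalue of } A+\Delta A \text{ of multiplicity at least } r\}$$

and $W_r(A)=\inf_{\lambda\in\mathbb C}W_r(A,\lambda)$. Building on Qiu et al. [10], Malyshev [8] found a singular value formula for $r=2$, and Ikramov and Nazari [3] treated $r=3$. For arbitrary $r$, Mengi [9] considered the $nr\times nr$ matrix

$$\mathcal A(A,\lambda,\gamma)=\begin{bmatrix}A-\lambda I&\gamma_{1,2}I&\cdots&\gamma_{1,r}I\\ &A-\lambda I&\ddots&\vdots\\ &&\ddots&\gamma_{r-1,r}I\\ 0&&&A-\lambda I\end{bmatrix},\qquad \gamma\in\mathbb C^{r(r-1)/2},$$

its $r$th smallest singular value $h(\lambda,\gamma)=\sigma_{nr-r+1}(\mathcal A(A,\lambda,\gamma))$, and the quantities

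$$\tau_r(A,\lambda)=\sup_\gamma h(\lambda,\gamma),\qquad \tau_r(A)=\inf_{\lambda\in\mathbb C}\tau_r(A,\lambda).$$

He showed that $W_r(A)=\tau_r(A)$ if the optimum is attained at a point satisfying a simplicity assumption and a linear independence assumption [9, Theorem 2.8].

Kressner, Mengi, Nakić and Truhar [6] streamlined the derivation by means of a Sylvester operator and extended it to pencils. Karow and Mengi [4] carried that approach over to matrix polynomials. Theirs is the simplest earlier proof we know and the closest to ours. It rests on the Jordan-block formula for the nullity of a Sylvester operator and on the differentiation of simple singular values. The problem with several prescribed eigenvalues was also studied by Kokabifar, Loghmani and Karbassi [5] and by Lippert [7], whose work we know only at second hand.

In this note we prove Mengi's theorem (stated as Theorem 2.3) under its original assumptions, using only the Schur and Cholesky factorizations, the Courant–Fischer theorem and compactness of the unit sphere. The proof occupies Sects. 2.1–2.4. Section 2.5 compares it with the earlier ones and records which ideas are borrowed.

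We write $\|\cdot\|$ for the two-norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $V^+$ for the Moore–Penrose pseudoinverse. Eigenvalue multiplicities are algebraic. We read "multiplicity $r$" in [9, Theorem 2.8] as "at least $r$", which is how $W_r$ is defined there and what is proved there.

## 2 The singular value characterization of $W_r(A)$

### 2.1 Matrix form of $\mathcal A(A,\lambda,\gamma)$

Fix $\lambda$. Let $\mathcal N$ be the space of strictly lower triangular $r\times r$ matrices, and identify $\gamma$ with the matrix $\Gamma\in\mathcal N$ whose $(k,j)$ entry is $\gamma_{j,k}$. Identify a vector with blocks $x_1,\dots,x_r\in\mathbb C^n$ with the matrix $X=[x_1\ \cdots\ x_r]$, so that its length is $\|X\|_F$. As in [6], $\mathcal A(A,\lambda,\gamma)$ then becomes the operator

$$L_\Gamma(X)=(A-\lambda I)X+X\Gamma$$

on $\mathbb C^{n\times r}$. By the Courant–Fischer theorem,

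$$h(\lambda,\gamma)\le c\iff \|L_\Gamma(X)\|_F\le c\|X\|_F\ \text{ on some $r$-dimensional subspace of }\mathbb C^{n\times r}.\tag{2.1}$$

### 2.2 The lower bound

**Theorem 2.1** *For every $\lambda\in\mathbb C$ we have $\tau_r(A,\lambda)\le W_r(A,\lambda)$.*

*Proof* Let $\lambda$ be an eigenvalue of $A+\Delta A$ of multiplicity at least $r$, and let $\Gamma\in\mathcal N$. Take a Schur form of $A+\Delta A$ whose first $r$ diagonal entries equal $\lambda$. Its first $r$ Schur vectors, in reverse order, form a matrix $Q$ of rank $r$ with

$$(A+\Delta A-\lambda I)Q=QT,\qquad T\in\mathcal N.$$

The linear map $Y\mapsto TY+Y\Gamma$ sends the lower triangular $r\times r$ matrices into $\mathcal N$, whose dimension is smaller by $r$. Its kernel therefore has dimension at least $r$. For $Y$ in this kernel, $X=QY$ satisfies

$$L_\Gamma(X)=Q(TY+Y\Gamma)-\Delta A\,X=-\Delta A\,X.$$

Since $Y\mapsto QY$ is injective, (2.1) gives $h(\lambda,\gamma)\le\|\Delta A\|$. □

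### 2.3 Construction of a nearest matrix

Suppose that $\tau:=\tau_r(A,\lambda)$ is attained at $\gamma_*$, with corresponding matrix $\Gamma_*\in\mathcal N$. Let $U,V\in\mathbb C^{n\times r}$ be a pair of unit left and right singular vectors of $\mathcal A(A,\lambda,\gamma_*)$ for $\tau$, written as matrices. The two singular vector equations read

$$(A-\lambda I)V+V\Gamma_*=\tau U,\qquad U^*(A-\lambda I)+\Gamma_*U^*=\tau V^*.\tag{2.2}$$

If $\tau$ is a simple singular value, then $U$ is unique up to a scalar factor, and the *linear independence qualification* of [9] says that $\operatorname{rank}U=r$. Theorem 2.4 below shows that simplicity alone implies

$$\tau\,U^*U=\tau\,V^*V.\tag{2.3}$$

We keep the factor $\tau$ so that the case $\tau=0$ needs no separate treatment.

**Theorem 2.2** *Suppose that (2.2) and (2.3) hold and that $\operatorname{rank}U=r$. Then $\Delta A_*=-\tau UV^+$ has norm at most $\tau$, and $\lambda$ is an eigenvalue of $A+\Delta A_*$ of multiplicity at least $r$.*

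*Proof* The matrix $VV^+$ is the orthogonal projector onto the range of $V$. Hence (2.3) gives

$$\|\Delta A_*x\|=\tau\|VV^+x\|\le\tau\|x\|\quad(x\in\mathbb C^n),\qquad U^*\Delta A_*=-\tau V^*VV^+=-\tau V^*.$$

Adding the last identity to the second equation in (2.2) yields

$$U^*(A+\Delta A_*-\lambda I)=-\Gamma_*U^*.$$

As $\Gamma_*^r=0$, the $r$ independent rows of $U^*$ are left null vectors of $(A+\Delta A_*-\lambda I)^r$. □

The two bounds together give [9, Theorem 2.8] and the version for fixed $\lambda$ stated after it.

**Theorem 2.3** (Mengi [9]) *Let $\lambda_*\in\mathbb C$, and suppose that $\tau=\tau_r(A,\lambda_*)$ is attained at $\gamma_*$. Assume that $\tau$ is a simple singular value of $\mathcal A(A,\lambda_*,\gamma_*)$ and that the linear independence qualification holds. With $U,V$ as in (2.2) for $\lambda=\lambda_*$, put*

$$A_*=A-\tau UV^+.$$

*Then*

(i) *$\lambda_*$ is an eigenvalue of $A_*$ of multiplicity at least $r$;*

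(ii) *$W_r(A,\lambda_*)=\tau_r(A,\lambda_*)=\|A_*-A\|$;*

(iii) *if, in addition, the infimum $\tau_r(A)$ is attained at $\lambda_*$, then $W_r(A)=\tau_r(A)=\|A_*-A\|$. Thus $A_*$ is nearest to $A$ among all matrices with an eigenvalue of multiplicity at least $r$.*

*Proof* Theorem 2.4 supplies (2.3), so Theorem 2.2 gives (i) and $\|A_*-A\|\le\tau$. By Theorem 2.1,

$$\tau\le W_r(A,\lambda_*)\le\|A_*-A\|\le\tau,$$

which is (ii). Taking the infimum over $\lambda$ in Theorem 2.1 gives $\tau_r(A)\le W_r(A)\le\|A_*-A\|=\tau$. Under the hypothesis of (iii) the two ends are equal. □

### 2.4 Proof of $\tau\,U^*U=\tau\,V^*V$

It remains to use the maximality of $\gamma_*$. We compare $\Gamma_*$ with similar matrices, where the similarity is built from the discrepancy between the two sides of (2.3).

**Theorem 2.4** *Suppose that $\gamma_*$ maximizes $h(\lambda,\cdot)$ and that $\tau=h(\lambda,\gamma_*)$ is a simple singular value of $\mathcal A(A,\lambda,\gamma_*)$. Then (2.3) holds.*

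*Proof* Write $L=L_{\Gamma_*}$ and define the Hermitian $r\times r$ matrices

$$G(X)=L(X)^*L(X)-\tau^2X^*X,\qquad H=G(V)=\tau^2(U^*U-V^*V).$$

We must show that $H=0$. Let $\mathcal S$ be the span of the right singular vectors of $L$ for $\sigma_1,\dots,\sigma_{nr-r+1}$. All of these singular values but the last exceed $\tau$. Therefore

$$\operatorname{tr}G(X)=\|L(X)\|_F^2-\tau^2\|X\|_F^2\ge0\quad\text{for }X\in\mathcal S,\tag{2.4}$$

with equality only for scalar multiples of $V$.

For small $t>0$ take the Cholesky factorization $I+tH=CC^*$, with $C$ lower triangular and invertible. Then $\Gamma_t=C^{-1}\Gamma_*C$ lies in $\mathcal N$ and $L_{\Gamma_t}(XC)=L(X)C$, so

$$\|L_{\Gamma_t}(XC)\|_F^2-\tau^2\|XC\|_F^2=\operatorname{tr}\big(C^*G(X)C\big)=\operatorname{tr}G(X)+t\operatorname{tr}\big(HG(X)\big).$$

By maximality, the $r$th smallest singular value of $L_{\Gamma_t}$ is at most $\tau$. By (2.1) and the invertibility of $C$, the expression above is nonpositive for all $X$ in some $r$-dimensional subspace. Since $\dim\mathcal S=nr-r+1$, that subspace contains an $X_t\in\mathcal S$ with $\|X_t\|_F=1$. Thus

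$$0\le\operatorname{tr}G(X_t)\le-t\operatorname{tr}\big(HG(X_t)\big).\tag{2.5}$$

Let $X_0\in\mathcal S$ be a limit point of the unit vectors $X_t$ as $t\to0^+$. From (2.5) we get $\operatorname{tr}G(X_0)=0$ and, after division by $t$, also $\operatorname{tr}(HG(X_0))\le0$. By the equality case of (2.4), $X_0$ is a unimodular multiple of $V$, so $G(X_0)=H$. Hence $\|H\|_F^2=\operatorname{tr}H^2\le0$. □

### 2.5 Comparison with the earlier derivations

The proofs in [4, 6] cover more general problems than ours. We compare them only as proofs of Theorem 2.3.

- **The lower bound.** In [9, Theorem 2.3], the null spaces of $(A-\lambda I)^r$ and $\mathcal A(A,\lambda,\gamma)$ are related through several inductions, for $\gamma$ with nonzero components. In [5], null vectors are built recursively from Jordan chains. In [4, 6], the bound comes from the formula for the nullity of a Sylvester operator in terms of two Jordan structures. Theorem 2.1 replaces these arguments by the count $r(r+1)/2-r(r-1)/2=r$, which applies to every $\gamma$ at once.

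- **The identity (2.3).** The proofs in [4, 5, 6, 9] invoke the analyticity of a simple nonzero singular value and the formula for its derivative. They differentiate in the real and imaginary parts of the parameters to show that $U^*V$ is triangular. A second computation, entrywise in [5, 9] and with a commutator in [4, 6], then gives the identity. Theorem 2.4 obtains it directly from (2.1), the same principle that gives the lower bound. It needs no perturbation theorem and no information about $U^*V$.

- **The multiplicity of the new eigenvalue.** This takes a further induction in [9]. In [4, 6] it is deduced from a rank characterization valid for generic $\Gamma_*$, and a continuity argument removes the genericity. Theorem 2.2 reads it off from one matrix identity, so no rank characterization is needed.

Several ingredients are not ours. The perturbation $-\tau UV^+$ and the use of (2.3) to bound its norm come from [8, 9, 10], and the Sylvester form comes from [6]. The count in Theorem 2.1 adapts the folklore proof that the matrices commuting with an $r\times r$ matrix form a space of dimension at least $r$. Balancing singular vectors by an optimal similarity is familiar from Doyle's theory of the structured singular value [2], where the largest singular value is minimized. The limit taken after (2.5) is the usual compactness proof of the Finsler–Debreu lemma on quadratic forms [1]. Our contribution is to use the count and the Cholesky similarity in place of the rank characterization and the analytic perturbation theory.

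## 3 Conclusion

Mengi's characterization, with its simplicity and linear independence assumptions, follows from the Courant–Fischer theorem and two properties of the strictly lower triangular matrices. They have codimension $r$ among the lower triangular matrices, which explains why the $r$th smallest singular value appears. They are also preserved by lower triangular similarities, which forces the identity (2.3) at a simple maximum. We do not address what happens when either assumption fails.
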